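# Perfect Popular Matchings in Random Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a random bipartite graph with $n$ vertices on each side and edge probability $d/n$, where every vertex ranks its neighbors. A matching is popular if it loses a majority vote to no other matching. We ask how large $d$ must be for $G$ to have a perfect popular matching with high probability. For independent uniformly random preferences, we show that the threshold is $d=(\ln 4)\ln n$. In comparison, it is $\ln n$ for perfect matchings and of order $\ln^2 n$ for perfect stable matchings. We also find the limit law of the number of unmatched vertices at the threshold, and its asymptotic value below the threshold.

We then allow correlated preferences, assuming that the vertices on one side are independent samples from an arbitrary common distribution and that the edges are independent of the preferences. In every such model $d\ge 3.15\ln n$ suffices, although a perfect stable matching may be unlikely for all $d=o(n)$. In the same models, $d\ge(1+\varepsilon)\ln n$ suffices for a perfect matching with unpopularity factor at most 2.

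## 1 Introduction

Consider a bipartite graph $G=(A\cup B,E)$ in which every vertex ranks its neighbors strictly. We call the vertices of $A$ *men* and those of $B$ *women*. A vertex compares two matchings by its partners in them, and being unmatched is its worst outcome. Let $\phi(M,M')$ count the vertices that are better off in $M$ than in $M'$.

**Definition 1.** A matching $M$ is *popular* if $\phi(M',M)\le\phi(M,M')$ for every matching $M'$. It has *unpopularity factor at most 2* if $\phi(M',M)\le2\phi(M,M')$ for every $M'$.

Stable matchings [7] are popular [8], and they are the smallest popular matchings [9]. The main reason to relax stability to popularity is to match more people. For example, take a path with three edges whose middle vertices rank each other first. The stable matching has one edge, while the perfect matching is popular. In the worst case, the relaxation improves the guarantee from $1/2$ to $2/3$ of the size of a maximum matching [9, 12].

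These bounds do not say what popularity gains in a typical market, or when it can match everyone. We answer these questions for random graphs. Let $|A|=|B|=n$, and let each pair in $A\times B$ be an edge independently with probability $p=d/n$. In the *uniform model*, the preference lists are independent and uniformly random. Since real preferences are correlated, we also study a much wider class of models.

**Definition 2.** A *type* consists of a strict order on $A$ and a vector in $\mathbb R^A$. In a *type model*, each woman $b$ independently draws a type $(\succ_b,(x_{ab})_{a\in A})$ from a distribution $\lambda$. She ranks the men by $\succ_b$. Each man $a$ ranks the women by increasing $x_{ab}$, breaking ties uniformly at random and independently of the other men. The edges are drawn independently of all this, and each vertex restricts its ranking to its neighbors.

The distribution $\lambda$ is arbitrary. It may depend on $n$ and need not treat the men symmetrically. Type models include the uniform model, master lists on one or both sides, and preferences by distance when the women are placed at independent random points.

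### Our contribution

Let $U$ be the number of men left unmatched by a maximum size popular matching. We write *whp* for "with probability tending to 1 as $n\to\infty$". Define
$$g(z)=\int_0^1e^{-zy}\,dy=\frac{1-e^{-z}}{z},\qquad \theta=\sqrt{e/2}\;n\,e^{-d/\ln4}.$$

**Theorem 1.** *The following hold in the uniform model.*

*(a) If $\theta\to0$, that is, $d-(\ln4)\ln n\to+\infty$, then whp $G$ has a perfect popular matching.*

*(b) If $\theta\to\theta_0\in(0,\infty)$, then for every $j\ge1$,*
$$\Pr[U\ge j]\to\Pr[\Gamma_j\Gamma_j'<\theta_0^2],$$
*where $\Gamma_j$ and $\Gamma'_j$ are independent and each is a sum of $j$ independent exponential variables of mean 1. In particular, the probability that $G$ has a perfect popular matching tends to $\int_0^\infty e^{-s-\theta_0^2/s}\,ds$.*

*(c) If $\theta\to\infty$ and $d\to\infty$, then $U/\theta\to1$ in probability.*

*(d) If $d>0$ is fixed, then $U/n\to e^{-dg(z)}$ in probability, where $z$ is the unique solution of*
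$$z=d\,e^{-z}g\big(dg(z)-z\big),\qquad 0<z\le dg(z).\tag{1}$$

So a perfect matching that survives every election needs only about 39% more edges than a perfect matching with no constraint. Our second theorem shows that logarithmic degree is enough in every type model. Let $\kappa=3.146\ldots$ be the root greater than 1 of $\kappa=2+\ln\kappa$.

**Theorem 2.** *The following hold for every sequence of type models.*

*(a) For each fixed $K>0$, we have $\Pr[U>Kne^{-d/\kappa}]\le15/K+o(1)$. In particular, if $d-\kappa\ln n\to+\infty$, then whp $G$ has a perfect popular matching.*

*(b) If $d\ge(1+\varepsilon)\ln n$ for a fixed $\varepsilon>0$, then whp $G$ has a perfect matching with unpopularity factor at most 2.*

The constant 1 in (b) is optimal, since whp $G$ has isolated vertices when $d\le(1-\varepsilon)\ln n$. The matchings in both theorems are found in linear time by Kavitha's algorithm [12].

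Nothing like Theorem 2 holds for stability. If all women rank the men in the same order, then the only stable matching is obtained by letting the men choose in that order. It is perfect only if the last man is adjacent to the one remaining woman, which has probability $p$.

The proofs have three parts.

(i) Cseh and Kavitha [3] showed that *dominant* matchings, a subclass of the maximum size popular matchings, are the images of stable matchings in an instance with two levels. We record how far each man proposes in that instance. These cutoffs are distributed exactly as the solution of a system of equations with random right-hand sides.

(ii) Three inequalities satisfied by the solution give Theorem 2.

(iii) In the uniform model, the system reduces to a few scalar equations. They show that at the threshold half of the men reach the upper level. The average man then proposes to a fraction $\int_0^12^{-y}dy=1/\ln4$ of his neighbors, which explains the constant in Theorem 1.

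### Related results

Erdős and Rényi [4] showed that perfect matchings appear at $d=\ln n$. In the uniform model, Pittel [16] proved that whp there is no perfect stable matching if $d\le(1-\varepsilon)\ln^2n$, and that whp there is one if $d\ge(9/4+\varepsilon)\ln^2n$. As far as we know, order $\ln^2n$ was also the best known sufficient degree for a perfect popular matching.

Kanoria, Min and Qian [11] studied the closely related model in which every man has exactly $d$ random neighbors. For $1\ll d\ll\ln^2n$, stable matchings there leave $ne^{-(1+o(1))\sqrt d}$ men unmatched. Theorem 1(c) shows that for popular matchings the exponent is linear in $d$.

Random popular matchings have been studied when only one side votes [13, 18]. The question there is whether a popular matching exists at all. Matchings with unpopularity factor at most 2 were studied by Faenza and Kavitha [5] under the name *quasi-popular*.

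Step (i) uses a general fact about random stable matchings (Lemma 1). We prove it in full but claim no novelty for it. Cutoffs and market clearing come from Azevedo and Leshno [2]. For unit capacities, Arnosti's approximate model [1] amounts to drawing the capacities from an exponential distribution. Conditioning on the scores of the matched pairs is Pittel's method [15], and the cycles in our proof are the rotations of Irving and Leather [10]. Mordant [14] uses a related change of variables, with directed trees, in the random assignment problem.

**Organization of the paper.** Section 2 describes the cutoffs and their distribution. Theorem 2 is proved in Section 3 and Theorem 1 in Section 4.

## 2 A characterization of the cutoffs

For $L\in\{2,3\}$, let $G^L$ be obtained from $G$ by replacing each edge with $L$ parallel copies, of *levels* $0,\dots,L-1$. Men prefer lower levels and women prefer higher levels. Within a level, everyone keeps the original order. The Gale–Shapley algorithm finds the men-optimal stable matching of $G^L$. Let $M_L$ be its projection to $G$.

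**Theorem 3 (from [12]; see also [3]).** *$M_2$ is a maximum size popular matching, and $M_3$ has unpopularity factor at most 2.*

The graph $G^2$ is the instance $G'$ of [3], written as in [6] with parallel edges in place of dummy women.

In this section we fix a type model with $A=\{1,\dots,n\}$ and edge probability $p$, and we allow any number $N\ge n$ of women.

We may assume that all $x_{ab}$ lie in $\{0,\dots,R-1\}$ for some integer $R$. Indeed, round them to a sufficiently wide and fine finite grid and keep the same tie-breaking. This changes the instance with probability at most $1/n$, which does not affect our theorems. In the uniform model we take $R=1$.

Break ties using independent variables $u_{ab}$, uniform on $(0,1)$. The copy of $(a,b)$ of level $i$ has *position* $i+(x_{ab}+u_{ab})/R$. Thus each man ranks his copies by increasing position.

Given a vector $\xi\in[0,L]^A$, man $a$ *offers* all his copies of position at most $\xi_a$. A woman *chooses* the man who makes her best offer, and she chooses $0$ if she has no offer. For $c\in A\cup\{0\}$, let $f_c(\xi)$ be the probability that a given woman chooses $c$. These are deterministic functions of $\xi$, and they sum to 1.

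Let $\xi^*_a$ be the position of $a$'s copy in the men-optimal stable matching of $G^L$, with $\xi_a^*=L$ if $a$ is unmatched. By stability, under $\xi^*$ every matched woman's best offer is her matched copy, and no unmatched woman has an offer.

**Definition 3.** A vector $\xi$ *clears* $z\in\mathbb R^A$ if $f_a(\xi)=z_a$ whenever $\xi_a<L$, and $f_a(\xi)<z_a$ whenever $\xi_a=L$.

Let $X_1,\dots,X_{N+1}$ be independent exponential variables of mean 1, and let $X$ be their sum. Put $Z_a=X_a/X$ for $a\in A$, and $Z_0=1-\sum_{a\in A}Z_a$.

**Lemma 1.** *The vectors $\xi^*$ and $Z=(Z_a)_{a\in A}$ can be coupled so that $\xi^*$ clears $Z$ almost surely.*

*Proof.* A *cell* is given by a set $I\subseteq A$ and integers $0\le j_a<LR$ for $a\in I$. It consists of all $\xi$ with $j_a<R\xi_a<j_a+1$ for $a\in I$ and $\xi_a=L$ for $a\notin I$. Almost surely $\xi^*$ lies in a cell. Fix a cell and let $k=|I|$.

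Call a copy of $(a,b)$ *marginal* if $a\in I$ and its position lies between $j_a/R$ and $(j_a+1)/R$. Such a copy is offered exactly when $u_{ab}\le R\xi_a-j_a$. Hence $f$ is a polynomial on the cell.

For $a\in I$ and $c\in(A\cup\{0\})\setminus\{a\}$, let $w_{ac}(\xi)$ be the probability of the following event for a given woman $b$: she has a marginal copy from $a$, she chooses $a$ if it is offered, and she chooses $c$ if it is withheld. All other offers are made according to $\xi$. This event does not involve $u_{ab}$. An additional offer from $a$ can change her choice only to $a$, so
$$\frac{\partial f_c}{\partial\xi_a}=-Rw_{ac}\quad(c\ne a),\qquad \frac{\partial f_a}{\partial\xi_a}=R\sum_{c\ne a}w_{ac}.$$
Apply the directed matrix-tree theorem [19], with everything outside $I$ merged into the root. It gives
$$J(\xi):=\det\Big(\frac{\partial f_c}{\partial\xi_a}\Big)_{a,c\in I}=R^k\sum_\rho\prod_{a\in I}w_{a\rho(a)},\tag{2}$$
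where $\rho$ ranges over the maps $I\to A\cup\{0\}$ that have no cycle. A fixed point counts as a cycle, and $J=1$ if $I$ is empty.

Call $\xi$ *regular* if it lies in a cell and $J(\xi)>0$. For a Borel subset $W$ of the cell, put
$$\nu(W)=\frac{N!}{(N-k)!}\int_Wf_0(\xi)^{N-k}J(\xi)\,d\xi_I.$$
Summing over the cells defines a measure $\nu$. We proceed in three steps.

*Step 1: $\Pr[\xi^*\in W]\le\nu(W)$.* For a matched man $a$, let $\rho(a)$ be the choice of his partner under $\xi^*$ when their matched copy is withheld. We first show that $\rho$ has no cycle.

Suppose it has one, and withhold the matched copies of all men on the cycle. Each woman loses at most one offer. So the partner of each $a$ on the cycle now chooses $\rho(a)$, and the other women keep their choices. The women's best offers therefore form a matching that covers the same men. It is stable, because every copy that a man prefers to his new assignment is still offered. The men on the cycle are strictly better off, which contradicts men-optimality.

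Now fix an injection $m:I\to B$ and condition on $u_{a,m(a)}=R\xi_a-j_a$ for all $a\in I$. The women remain independent. Suppose that $\xi^*$ lies in the cell and that $m$ is the matching. Then $\xi^*=\xi$ and the women outside $m(I)$ choose $0$. Moreover, for some acyclic $\rho$, every woman $m(a)$ satisfies the event defining $w_{a\rho(a)}$.

By (2), the conditional probability of all this is at most $f_0^{N-k}J/R^k$. Integrating with $du=R^k\,d\xi_I$ and summing over $m$ completes Step 1.

*Step 2: $\nu(W)$ is the expected number of regular $\xi\in W$ that clear $Z$.* The density of $Z$ on the simplex $\{z\ge0,\ \sum z_a\le1\}$ is $\frac{N!}{(N-n)!}(1-\sum z_a)^{N-n}$. A vector $\xi$ in the cell clears $z$ exactly when $z=(f_a(\xi))_{a\in A}+s$, where $s$ is zero on $I$ and positive on $A\setminus I$.

The map $(\xi_I,s)\mapsto z$ has Jacobian $J(\xi)$. By the area formula, the expected number is
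$$\frac{N!}{(N-n)!}\int_WJ(\xi)\int_{s>0,\ \sum s_a\le f_0(\xi)}\Big(f_0(\xi)-\sum s_a\Big)^{N-n}ds\,d\xi_I.$$
The inner integral equals $f_0^{N-k}(N-n)!/(N-k)!$, so this is $\nu(W)$.

*Step 3: at most one regular vector clears a given $z$.* Suppose two distinct regular vectors $\xi,\eta$ do. We may assume that $S=\{a:\xi_a<\eta_a\}$ is nonempty. The function $f_S=\sum_{a\in S}f_a$ is nondecreasing in the coordinates in $S$ and nonincreasing in the others. For the coordinatewise maximum $\zeta$ of $\xi$ and $\eta$, we get
$$f_S(\xi)\le f_S(\zeta)\le f_S(\eta)\le\sum_{a\in S}z_a=f_S(\xi).$$
So $f_S$ is constant between $\xi$ and $\zeta$. Hence at $\xi$ we have $0=\partial f_S/\partial\xi_a=R\sum_{c\notin S}w_{ac}$ for every $a\in S$, where the sum includes $c=0$. Every map of positive weight thus sends $S$ into $S$ and has a cycle. By (2), $J(\xi)=0$, a contradiction.

Steps 2 and 3 show that $\nu$ has total mass at most 1. By Step 1 it dominates the law of $\xi^*$, so it equals that law. Thus $Z$ is almost surely cleared by a unique regular vector, and this vector is distributed as $\xi^*$. ∎

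From now on we use this coupling and write $\xi$ for $\xi^*$. Since the functions $f_c$ sum to 1,
$$f_0(\xi)=Z_0+\sum_{a:\,\xi_a=L}\big(Z_a-f_a(\xi)\big).\tag{3}$$

## 3 Correlated preferences

Let $P_i=\{a:\xi_a\ge i\}$ be the set of men who reach level $i$. With $\xi$ held fixed, let $\pi_i$ be the probability that a fresh random woman has no offer of level $i$ or higher. By (3), $\pi_0=f_0\ge Z_0$.

**Lemma 2.** *For $1\le i\le L-1$, we have*

*(i) $\pi_{i-1}\le e^{-p|P_i|}$;*

*(ii) $\pi_i\ge1-\sum_{a\in P_i}Z_a$;*

*(iii) $Z_a>p\,\pi_{L-1}$ for every unmatched man $a$.*

*Proof.* Each man in $P_i$ offers level $i-1$ to all his neighbors, which gives (i). A woman with an offer of level at least $i$ chooses a man in $P_i$. Hence $1-\pi_i\le\sum_{a\in P_i}f_a\le\sum_{a\in P_i}Z_a$, which is (ii).

An unmatched man $a$ offers level $L-1$ to all his neighbors. A woman chooses him if she is adjacent to him and no other man offers her that level. These two events are independent, so $Z_a>f_a\ge p\pi_{L-1}$. ∎

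**Proof of Theorem 2(a).** Let $L=2$ and $\alpha=ne^{-d/\kappa}$. We may assume that $K\ge15$ and $K\alpha<n$. Add $m=\lfloor K\alpha/2\rfloor$ independent women, so that $N=n+m\le3n/2$.

When women are deleted from an instance, no remaining woman becomes worse off in the men-optimal stable matching [17, Theorem 2.25]. Apply this to the instance $G'$ of [3]. It shows that deleting the added women increases the number of unmatched men by at most $m$. It therefore suffices to bound this number by $K\alpha/2$ in the enlarged instance.

Since $\mathbb E(X_a-s)_+=e^{-s}$, Chebyshev's inequality shows that whp
$$n-n^{2/3}\le X\le2n,\qquad\sum_{a\in A}(X_a-\ln\kappa)_+\le n/\kappa+n^{2/3}.$$
The variable $XZ_0$ is a sum of $r=m+1>K\alpha/2$ independent exponentials. Hence
$$\Pr[XZ_0\le2\alpha]\le\frac{(2\alpha)^r}{r!}\le\Big(\frac{4e}K\Big)^r\le\frac{4e}K.$$
Outside these exceptional events we have $Z_0>e^{-d/\kappa}$. Lemma 2(i) then gives $|P_1|<n/\kappa$, and so
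$$\sum_{a\in P_1}X_a\le|P_1|\ln\kappa+\sum_{a\in A}(X_a-\ln\kappa)_+\le n\,\frac{1+\ln\kappa}{\kappa}+n^{2/3}=n\Big(1-\frac1\kappa\Big)+n^{2/3}.$$
By Lemma 2(ii), $\pi_1\ge1/\kappa-O(n^{-1/3})$. By Lemma 2(iii), every unmatched man satisfies $X_a>d(1/\kappa-cn^{-1/3})$, where $c$ is an absolute constant.

The expected number of men who satisfy this inequality is $\alpha e^{cdn^{-1/3}}$. If $d>\ln^2n$, it is $o(1)$. Otherwise it is at most $2\alpha$ for large $n$, and by Markov's inequality the number exceeds $K\alpha/2$ with probability at most $4/K$. As $4e+4<15$, the stated bound follows.

If $d-\kappa\ln n\to\infty$, then for every fixed $K$ we eventually have $K\alpha<1$. Thus $U=0$ whp. ∎

**Proof of Theorem 2(b).** Let $L=3$ and $N=n$. Fix $\delta>0$ so small that $\delta'=\delta(2+\ln(1/\delta))$ satisfies $(1-\delta')(1+\varepsilon)>1$. The following hold whp.

- We have $Z_0\ge1/(n\ln n)$ and $n\max_aZ_a\le(1+o(1))\ln n$.
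- Every set of at most $\delta n$ men has total $Z$-weight at most $\delta'$. This follows as above, with $\ln(1/\delta)$ in place of $\ln\kappa$.
- Every set of at least $\delta n$ men has total $Z$-weight at least $\delta^2/5$. This is because at most $\delta n/2$ men have $X_a<\delta/2$.

Suppose that $|P_2|\ge\delta n$. Then $\pi_1\le e^{-\delta d}=o(1)$ by Lemma 2(i). By Lemma 2(ii), the men outside $P_1$ have total weight $o(1)$, so $|P_1|\ge(1-\delta)n$. Lemma 2(i) now gives $Z_0\le e^{-(1-\delta)d}<1/(n\ln n)$, a contradiction.

Hence $|P_2|<\delta n$, and $\pi_2\ge1-\delta'$ by Lemma 2(ii). By Lemma 2(iii), an unmatched man would have $nZ_a>(1-\delta')(1+\varepsilon)\ln n$, which is impossible. So $M_3$ is perfect, and Theorem 3 completes the proof. ∎

## 4 The threshold for uniform preferences

We now prove Theorem 1, so $L=2$, $N=n$ and $R=1$. Theorem 2(a) covers $d>4\ln n$, and we assume $d\le4\ln n$ from here on.

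Write $X_0$ for $X_{n+1}$. Put $C_a=nZ_a$ for $a\in A\cup\{0\}$, and define
$$H(s)=|\{a\in A:C_a>s\}|,\qquad F(s)=C_0+\sum_{a\in A}(C_a-s)_+.$$
By Chebyshev's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, whp
$$X/n=1+O(n^{-1/3}),\qquad\sup_{s\ge0}|H(s)/n-e^{-s}|=O(n^{-1/3}).\tag{4}$$
We work on this event. Only arguments $s=O(\ln n)$ will occur. Replacing each $C_a$ by $X_a$ shifts such an argument by $o(1)$ and multiplies $F$ by $1+o(1)$. We make this replacement when estimating $F$ and $H$.

### 4.1 The scalar equations

Under $\xi$, man $a$ makes some offer to a fresh woman with probability $q_a=p\min(\xi_a,1)$. He makes her an offer of level 1 with probability $r_a=p(\xi_a-1)_+$. Put
$$\mu=\sum_aq_a,\qquad\sigma=\sum_ar_a,\qquad\tau=d\,e^{-\sigma}g(\mu-\sigma),\qquad t=d\,g(\sigma).\tag{5}$$
Then $0\le\sigma\le\mu\le d$ and $\tau\le de^{-\sigma}\le t\le d$.

**Lemma 3.** *We have $\mu=dg(\tau)+O(n^{-1/4})$. Moreover, there is a number $v=t+O(n^{-1/4})$ such that*
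$$U=H(v)\qquad\text{and}\qquad F(v)=(1+o(1))\,ne^{-\mu}.$$

*Proof.* Generate a woman's ranking by independent uniform scores, and condition on the score $y$ that she gives to $a$. According to whether his best offer has level 1 or level 0, we get
$$f_a=r_a\int_0^1\prod_{c\ne a}(1-yr_c)\,dy+(q_a-r_a)\int_0^1\prod_{c\ne a}\big(1-r_c-y(q_c-r_c)\big)\,dy.$$
Each factor lies in $[1-p,1]$, and $p+np^2=O(\ln^2n/n)$. Up to a factor $1+O(\ln^2n/n)$, the two products are therefore $e^{-y\sigma}$ and $e^{-\sigma-y(\mu-\sigma)}$. In the same way, $f_0=\prod_c(1-q_c)=(1+o(1))e^{-\mu}$.

Let $T$ be the nondecreasing function that is linear on $[0,1]$ and on $[1,2]$, with $T(0)=0$, $T(1)=\tau$ and $T(2)=t$. We have shown that, for large $n$,
$$|nf_a-T(\xi_a)|\le n^{-1/2}\quad\text{for all }a.\tag{6}$$

Let $y\in[0,1]$. If $\xi_a>y$, then $C_a\ge nf_a\ge\tau y-n^{-1/2}$. If $\xi_a\le y$, then $C_a=nf_a\le\tau y+n^{-1/2}$. By (4), the fraction of men with $\xi_a>y$ is $e^{-\tau y}+O(n^{-1/3})$. Hence
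$$\mu=p\int_0^1|\{a:\xi_a>y\}|\,dy=dg(\tau)+O(n^{-1/4}).$$

Suppose $U\ge1$. By symmetry, $nf_a$ has the same value for all unmatched men $a$. Call this value $v$. Now let $c$ be matched and $a$ unmatched, and exchange $\xi_c$ with $\xi_a$. This raises the coordinate of $c$ and lowers that of $a$, so it cannot decrease $f_c$. By symmetry, the new value of $f_c$ is $v/n$. Thus $C_c=nf_c\le v<C_a$.

If $U=0$, take $v=\max(t,\max_{a\in A}C_a)$. In both cases $U=H(v)$, and $|v-t|\le n^{-1/2}$ by (6). Finally, (3) reads $nf_0=F(v)$. ∎

**Proof of Theorem 1(d).** By the law of large numbers and monotonicity, whp $F(s)/n=e^{-s}+o(1)$ uniformly on $[0,d+1]$. Lemma 3 then gives $\mu=t+o(1)$. So $g(\tau)=g(\sigma)+o(1)$, and hence $\tau=\sigma+o(1)$. By (5), every limit point of $\sigma$ solves (1). Also, $U/n=e^{-dg(\sigma)}+o(1)$ by (4). It remains to show that (1) has exactly one solution.

On the interval $0<z\le dg(z)$, let
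$$w=dg(z)-z,\qquad\psi(z)=\ln\big(de^{-z}g(w)/z\big).$$
The solutions of (1) are the zeros of $\psi$. We have $\psi\to+\infty$ as $z\to0$. At the right endpoint, $\psi=\ln(e^{-z}/g(z))<0$.

The function $\beta(s)=-g'(s)/g(s)=1/s-1/(e^s-1)$, with $\beta(0)=1/2$, satisfies $0<\beta(s)\le1/2$ and $s\beta(s)<1$ for $s\ge0$. Since $w'=-(z+w)\beta(z)-1$, we get
$$\psi'(z)=-1+\beta(w)+z\beta(z)\beta(w)+w\beta(w)\beta(z)-\frac1z<\big(2\beta(w)-1\big)+\Big(\beta(z)-\frac1z\Big)<0.$$
So $\psi$ has exactly one zero. ∎

### 4.2 Growing degree

Now let $d\to\infty$, and put $D=d/\ln4=dg(\ln2)$. We use two claims, which are proved at the end of this section.

**Claim 1.** *For every $\gamma>0$ there is a constant $K$ such that, for large $n$, the following hold with probability at least $1-\gamma$: $|\mu-\min(t,\ln n)|\le K$, and if $U\ge1$ then $t\le\ln n+K$.*

**Claim 2.** *Fix $K$. If $|\mu-\min(t,\ln n)|\le K$ and $\min(t,D)\le\ln n+K$, then*
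$$t=D+O(1)\qquad\text{and}\qquad\mu+t=2D-1+\ln2+o(1).$$

**Proof of Theorem 1(a)–(c).** We work on the event of Claim 1 and let $\gamma\to0$ at the end.

In case (a) we have $D-\ln n\to\infty$. If $U\ge1$, then $t\le\ln n+K$, while Claim 2 gives $t=D+O(1)$. This is impossible for large $n$, so $U=0$.

In cases (b) and (c) we may enlarge $K$ so that $D\le\ln n+K$. Define the strictly decreasing function $\Psi(s)=ne^{-s}F(s)$. By Lemma 3 and Claim 2,
$$\Psi(v)=(1+o(1))\,n^2e^{-\mu-t}=(1+o(1))\,\theta^2.\tag{7}$$

For (b), let $C_{(j)}$ and $X_{(j)}$ denote the $j$-th largest values over $a\in A$. Since $U=H(v)$, we have $U\ge j$ exactly when $\Psi(C_{(j)})<\Psi(v)$. The variables $e^{-X_a}$ are uniform on $(0,1)$, so $ne^{-X_{(j)}}$ converges in distribution to $\Gamma_j$. By memorylessness,
$$X_0+\sum_{i<j}\big(X_{(i)}-X_{(j)}\big)$$
is independent of $X_{(j)}$ and is distributed as $\Gamma_j'$. Hence $\Psi(C_{(j)})$ converges in distribution to $\Gamma_j\Gamma'_j$. This law has no atoms, so (7) proves (b).

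For (c), Claim 2 places $v$ in an interval $|s-D|\le K'$ with $K'$ constant. On this interval $ne^{-s}=\Theta(\theta)\to\infty$. Both $|\{a:X_a>s\}|$ and $\sum_a(X_a-s)_+$ have mean $ne^{-s}$ and variance at most $2ne^{-s}$. Apply Chebyshev's inequality on an arbitrarily fine fixed grid, and use monotonicity between grid points. It follows that whp both $H(s)$ and $F(s)$ are $(1+o(1))ne^{-s}$ throughout the interval. Thus $U^2=(1+o(1))\Psi(v)$, and (7) proves (c). ∎

**Proof of Claim 1.** Let $j\le\ln n$ be a positive integer. At $s=\ln n-j$, the sum $\sum_{a\in A}(X_a-s)_+$ has mean $e^j$ and variance at most $2e^j$. So it lies in $[e^j/2,2e^j]$ except with probability at most $8e^{-j}$. Choose $j_0$ with $\sum_{j\ge j_0}8e^{-j}<\gamma/2$. At $s=0$, the sum is whp $(1+o(1))n$.

By monotonicity, $F(s)$ is then within a constant factor of $ne^{-s}$ for $0\le s\le\ln n-j_0$, provided $X_0$ is bounded. For larger $s$, it lies between $C_0$ and $F(\ln n-j_0)$.

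With probability at least $1-\gamma/4$, the variable $X_0$ lies between two positive constants and $\max_aX_a\le\ln n+O(1)$. We obtain
$$\ln(F(s)/n)=-\min(s,\ln n)+O(1)$$
uniformly in $s$, with constants depending only on $\gamma$. Taking $s=v$ and using Lemma 3 gives the first assertion. The second holds because $U\ge1$ implies $v<\max_aC_a$. ∎

**Proof of Claim 2.** We use the bounds $1/(1+z)\le g(z)\le1/z$. Suppose that $\sigma>\ln d$. Then $\tau\le de^{-\sigma}<1$, so $\mu\ge d/2$ by Lemma 3, while $t\le d/\ln d$. This contradicts $\mu\le t+K$.

Hence $\sigma\le\ln d$ and $t\ge d/(1+\ln d)$. Since $\ln n\ge d/4$, we get $\mu=\Omega(d/\ln d)$. Lemma 3 then gives $\tau=O(\ln d)$.

By (5) and Lemma 3,
$$\tau(\mu-\sigma)=d(e^{-\sigma}-e^{-\mu}),\qquad\tau\mu=d(1-e^{-\tau})+o(1).$$
Subtracting these equations and using $e^{-\mu}=o(1/d)$, we obtain
$$e^{-\sigma}+e^{-\tau}=1-\frac{\sigma\tau}d+o(1/d).\tag{8}$$
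Write $\ell=\ln2$. We show that both $\sigma$ and $\tau$ equal $\ell+O(1/d)$.

*Case 1: $t\le\ln n+K$.* Here $|\mu-t|\le2K$, so $g(\sigma)-g(\tau)=O(1/d)$. The right side of (8) tends to 1, so one of $\sigma,\tau$ is at most 1. Thus both are bounded, and $\sigma-\tau=O(1/d)$. The assertion now follows from (8).

*Case 2: $t>\ln n+K$.* Here $D\le\ln n+K$, so $t>D$ and $\mu\ge D-2K$. Hence $\sigma<\ell$ and $\tau\le\ell+O(1/d)$. Each term on the left of (8) is thus at least $1/2-O(1/d)$, and their sum is at most $1+o(1/d)$. The assertion follows again.

In particular, $t=dg(\sigma)=D+O(1)$. Expanding (8) around $\ell$ gives $\sigma+\tau-2\ell=2\ell^2/d+o(1/d)$. Since $g'(\ell)=(\ell-1)/(2\ell^2)$,
$$\mu+t=dg(\tau)+dg(\sigma)+o(1)=2D+2\ell^2g'(\ell)+o(1)=2D-1+\ln2+o(1).$$
This proves Claim 2 and completes the proof of Theorem 1. ∎

### Conclusions and open problems

We have located the threshold for perfect popular matchings under uniform preferences, and shown that logarithmic degree suffices in every type model. The best constant that can replace $\kappa$ in the condition for a perfect popular matching lies between $\ln4$ and $\kappa$. We do not know its value.

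Our proofs need the women to be identically distributed, so they do not cover an arbitrary fixed profile of complete preference lists. Does a random subgraph of average degree $C\ln n$ have a perfect popular matching whp for every such profile, with $C$ an absolute constant?

In the uniform model, the threshold constant is $\ln4$ for unpopularity factor 1, and it is 1 for unpopularity factor 2. It would be interesting to determine it for the factors in between.
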